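# The Productivity–Welfare Frontier: Stable R&D Networks with Many Heterogeneous Firms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study pairwise stable R&D networks among $n$ Cournot rivals with arbitrary R&D productivities, in the model of Heydari, Kanik and Montoya-Blandón (2025). We take $n$ large and the R&D cost coefficient at least $3(n+1)/2$, which covers the range of their existence result. We characterize the stable networks by explicit inequalities that are necessary and sufficient up to near-ties of relative size $O(1/n)$. With two productivity types, at least two firms being of the low type, a stable network always exists. With three types there may be none. We then find, asymptotically, the largest welfare gain from R&D over all productivity distributions with a given mean and all their stable networks. This frontier is an inverted U, which peaks at a mean between $5/8$ and $2/3$ of the top productivity and falls to zero as the mean approaches the top. Finally, whenever productivities are bounded away from zero, nearly eliminating the R&D ability of the weakest third of the firms raises the welfare gain from R&D by a factor at least of order $n$, whichever stable networks form.

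## 1 Introduction

Firms that compete in product markets often share research. The return to their R&D ability therefore depends on which alliances they agree to form. Goyal and Moraga-González (2001) gave the standard model of this choice. With identical firms, the complete network is stable, but it has too many links, since a firm that shares with all its rivals has little reason to invest.

Heydari, Kanik and Montoya-Blandón (2025), henceforth HKM, let R&D productivity differ across firms. They prove that a large productivity gap destabilizes the complete network. In simulations with two types, they find that the positive assortative (PA) network, with one clique per type, becomes stable. They also find a *productivity puzzle*: a more productive economy can have lower welfare. They regard a general description of the stable networks as intractable. This leaves open whether the puzzle depends on two types, on particular parameters, or on the choice among stable networks.

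In this paper we address both problems for arbitrary productivity profiles. We assume throughout that $n\ge16$ and that the R&D cost coefficient satisfies $\phi\ge3(n+1)/2$. Most results also need $n$ to be sufficiently large. There are three contributions.

First, we characterize the stable networks. Equilibrium efforts in a general network require a matrix inversion. Stability, however, forces all firms that do substantial R&D into one clique, and this makes the inverse explicit to order $1/n$. Stability then reduces, up to near-ties, to inequalities in productivities and degrees (Proposition 2). Apart from few missing links, firms collaborate when their productivity ratio is well below $\sqrt n$. Links across ratios well above $\sqrt n$ belong to hubs that are connected to nearly everyone (Corollary 1).

Second, we apply the characterization to economies with few types. With two types, we derive the stability thresholds that HKM simulate, and we list the stable networks when the gap is large (Proposition 3). With three types, a stable network need not exist (Proposition 4).

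Third, we determine the extent of the puzzle. Proposition 5 gives the highest welfare compatible with stability at each level of average productivity. Beyond about two thirds of the top level, more productivity lowers this maximum. The best economy is asymptotically unique: roughly two thirds of the firms have top productivity and the rest have almost none. Proposition 6 shows that every large economy with productivities bounded away from zero is improved by making some firms less productive and none more so.

The mechanism is as follows. A firm's effort is roughly proportional to the share of rivals that do not receive its results. Capable firms cannot refrain from linking with one another, so almost the only rivals they exclude are those with nearly nothing to offer. Suppose a share $\rho$ of firms is capable. Each exerts effort proportional to $1-\rho$, and its results reach a share $\rho$ of the market. The gain is about $\rho^2(1-\rho)$, which peaks at $2/3$.

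Among related models, Zirulia (2005) studies partner-specific spillovers with three or four firms. Goyal and Joshi (2003) and Billand et al. (2019) take the cost reduction from a link as given. Bloch (1995) obtains two unequal associations from sequential coalition formation among identical firms. Sadler and Golub (2021) give conditions under which stable networks are overlapping cliques ordered by action, a pattern that resembles ours. Their players hold actions fixed when they evaluate a link, whereas here all efforts readjust. Golub, Hsieh and Sadler (2023) show, in a peer-effects model with such readjustment, that the ordered structure can fail. Our separation of market-wide from local effects follows Ballester, Calvó-Armengol and Zenou (2006). That improving cycles can rule out stability in general network games is known from Jackson and Watts (2002). The PA network, the hubs, and an inverted U along PA networks were first observed numerically by HKM.

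Section 2 presents the model and the characterization. Section 3 treats economies with few types and then welfare. Section 4 concludes, and Appendix A contains the proofs.

## 2 Model

There are $n$ firms. Firm $i$ has R&D productivity $\theta_i\in(0,1]$, with $\max_i\theta_i=1$. The game has three stages.

1. **Network Formation.** Firms form an undirected network $\mathbf G$ at no cost. Firm $i$ has $d_i$ partners, and $\mathcal N_{-i}$ is the set of other firms not linked to it.
2. **R&D Investment.** Firm $i$ chooses effort $e_i$ at cost $\phi e_i^2$. Its marginal cost is $c_i=\bar c-\theta_ie_i-\sum_jG_{ij}\theta_je_j$.
3. **Product Market Competition.** Firms choose quantities under inverse demand $p=\alpha-\sum_iq_i$, where $\alpha>\bar c$.

We write
$$N=n+1,\quad t=\frac1\phi,\quad \lambda=Nt,\quad u_i=n-d_i,\quad \eta_i=\frac{u_i}N,\quad s_i=t\theta_i^2\eta_i .$$

**Standing assumption.** $n\ge16$ and $\phi\ge 3N/2$, that is, $\lambda\le 2/3$.

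HKM guarantee an interior equilibrium by assuming $\phi>n[2(n-1)^2+n]/N^2$. For $n\ge16$ this implies our assumption, because $n^3-15n^2-5n-3>0$. The constants $C$, $c_0$, $n_0$ and those in $O(\cdot)$ are absolute unless stated otherwise. In particular, they do not depend on $\phi$, the productivities or the network.

### 2.1 Equilibrium Characterization

#### 2.1.1 Market Competition

Outputs and efforts are proportional to $\alpha-\bar c$, so we choose units with $\alpha-\bar c=N$. As in HKM, payoffs are evaluated at the interior Cournot solution. Let $x_i=\theta_ie_i$, and let $\mathbf H$ be the adjacency matrix of the *missing* links. Then
$$q_i=1+\sum_k\eta_kx_k-(\mathbf Hx)_i,\qquad \pi_i=q_i^2-\phi e_i^2. \tag{1}$$

#### 2.1.2 Equilibrium R&D Efforts

Profit is strictly concave in own effort. The first-order conditions give
$$x_i=s_iq_i,\qquad \pi_i=q_i^2(1-s_i\eta_i). \tag{2}$$
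The system (1)–(2) has a unique solution, which is positive (Lemma 1). We will show that in stable networks $q_i$ is close to
$$\hat q_i=\frac{1-\sum_{k\in\mathcal N_{-i}}s_k}{1-\sum_ks_k\eta_k}. \tag{3}$$

#### 2.1.3 R&D Network Formation

Let $\mathbf G_{+ij}$ and $\mathbf G_{-ij}$ denote $\mathbf G$ with and without the link $ij$. Firm $i$ *gains* from the link if $\pi_i(\mathbf G_{+ij})>\pi_i(\mathbf G_{-ij})$, and *loses* if the opposite strict inequality holds. A network is *pairwise stable*, or simply stable, if no firm loses from one of its links, and whenever one firm gains from a missing link the other loses (Jackson and Wolinsky, 1996).

For a given pair $ij$, let $\bar u_i=u_i+G_{ij}$ and $\bar u_j=u_j+G_{ij}$. These are the values of $u_i$ and $u_j$ in $\mathbf G_{-ij}$, and they lie in $[2,n]$.

**Proposition 1 (Link incentives).** *For every productivity profile, network and pair $ij$:*

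*(i) firm $i$ gains if $\theta_j^2\bar u_j\ge24\,\theta_i^2\bar u_i/N$;*

*(ii) firm $i$ loses if $\theta_j^2\bar u_j\le\theta_i^2\bar u_i/(24N)$;*

*(iii) the link strictly raises $\pi_i+\pi_j$.*

Since $x_i$ is of order $t\theta_i^2u_i/N$, a firm accepts a partner whose R&D is at least of order $1/n$ times its own.

**Corollary 1 (Sorting and hubs).** *Let $\mathbf G$ be stable and $r\ge1$.*

*(i) At most $24r^2n$ links are missing among pairs whose productivities are within a factor $r$ of each other.*

*(ii) If $i$ has a partner $j$ with $\theta_j\le\theta_i/r$, then $i$ has fewer than $24nN/r^2$ non-partners.*

The first bound is $o(n^2)$ when $r\ll\sqrt n$, and the second is $o(n)$ when $r\gg\sqrt n$.

To close the gap between the constants in Proposition 1, define a benefit index and a loss index for firm $i$:
$$b_{ij}=\theta_j^2\,\hat q_j\,\bar u_j,\qquad 
\ell_{ij}=\theta_i^2\,\hat q_i\Big[(2\hat q_i-1)\frac{\bar u_i-\frac12}{N}+\sum_{k\in\mathcal N_{-i}}s_k(1-\hat q_i\eta_k)\Big]. \tag{4}$$
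Put $R_{ij}=\ell_{ij}/b_{ij}$ and $R^*_{ij}=\max\{R_{ij},R_{ji}\}$. These numbers are computed from $\mathbf G$ without solving for any equilibrium.

**Proposition 2 (Characterization of stable networks).** *There are $C$ and $n_0$ such that the following hold for $n\ge n_0$ and every productivity profile.*

*(i) If $\mathbf G$ is stable, then $R^*_{ij}\le1+C/n$ for all linked pairs and $R^*_{ij}\ge1-C/n$ for all unlinked pairs.*

*(ii) If $R^*_{ij}<1-C/n$ for all linked pairs and $R^*_{ij}>1+C/n$ for all unlinked pairs, then $\mathbf G$ is stable.*

*(iii) If $\mathbf G$ is stable, then $|q_i-\hat q_i|\le C/n$ for all $i$. Moreover, $i$ gains from the link $ij$, present or missing, whenever $\theta_j\ge\theta_i$.*

The test can be inconclusive only if some $R^*_{ij}$ lies within $C/n$ of one. None of the results below assumes such near-ties away. Part (iii) confirms, for stable networks, HKM's numerical finding that the less productive firm always wants the link.

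## 3 Stability and Welfare

We begin with HKM's two-type economy. There are $n_H\ge1$ firms of productivity $1$ and $n_L\ge2$ firms of productivity $\theta<1$.

For $0\le h\le n_H$, let $\mathbf G^h$ be a network in which each type forms a clique, $h$ high firms have no low partner, and the other high firms are linked to everyone. Thus $\mathbf G^0$ is complete and $\mathbf G^{n_H}$ is PA. Put $\eta_*=(n_L+1)/N$ and
$$\psi_h=\frac{1+th\eta_*^2}{(1-th\eta_*^2)(1-th\eta_*)},\qquad L_h=\frac{3\psi_h}{2N(h+2)},\qquad U_h=\frac{(n_L+\frac12)\psi_h}{N(h+1)},$$
except that $L_{n_H}=0$ and $U_0=\infty$.

**Proposition 3 (Two types).** *There are $C$, $c_0>0$ and $n_0$ such that, for $n\ge n_0$:*

*(i) $\mathbf G^h$ is stable if $(1+C/n)L_h\le\theta^2\le(1-C/n)U_h$. It is unstable if $\theta^2<(1-C/n)L_h$ or $\theta^2>(1+C/n)U_h$.*

*(ii) For every $\theta$, some $\mathbf G^h$ is stable.*

*(iii) If $\theta^2\le c_0/n$, every stable network is of the form $\mathbf G^h$.*

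**Corollary 2 (Thresholds).** *Let $n\to\infty$ with $n_H/n\to\rho\in(0,1)$, and put $\psi=\psi_{n_H}$. Up to factors $1+o(1)$ in the thresholds:*

*(i) the complete network is stable if and only if $\theta^2\ge 3/(4n)$;*

*(ii) PA is stable if and only if $\theta^2\le(1-\rho)\psi/(\rho n)$;*

*(iii) PA is the only stable network if and only if $\theta^2\le3\psi/(2\rho n^2)$.*

PA therefore becomes stable at $\theta$ of order $n^{-1/2}$, but uniquely stable only at $\theta$ of order $n^{-1}$. In between, it coexists with hub networks.

The existence result does not extend to a third type.

**Proposition 4 (Three types).** *Let $\theta_1^2=1/N$, $\theta_2^2=2/N^3$ and $\theta_3=\dots=\theta_n=1$. For all sufficiently large $n$, no network is pairwise stable.*

The strong firms accept firm 1 only if it excludes someone, which keeps its effort high. Once they all accept it, its effort is so low that it is willing to accept firm 2. The strong firms then want to leave.

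### 3.1 Welfare Comparison

Welfare is $W=\frac12(\sum_iq_i)^2+\sum_i\pi_i$. Let $W_0$ be its value without R&D. We measure the *welfare gain from R&D* by
$$V=\frac{\phi\,(W-W_0)}{(\alpha-\bar c)^2}.$$
For fixed $n,\phi,\alpha,\bar c$, the measures $V$ and $W$ rank outcomes in the same way.

Write $\langle\cdot\rangle$ for the average over firms, and let $\bar\theta=\langle\theta\rangle$ and $T=\langle\theta^2\rangle\le\bar\theta$. Define
$$f(m,\eta)=\frac{m\,\eta(1-\eta)}{(1-\lambda m\eta^2)^2},\qquad F(m)=\max_{0\le\eta\le1-m}f(m,\eta).$$
The function $f$ is increasing in $\eta$ on $[0,\frac12]$, so
$$F(m)=\frac{m^2(1-m)}{[1-\lambda m(1-m)^2]^2}\qquad\text{for }m\ge\tfrac12 .$$

**Proposition 5 (The productivity–welfare frontier).**

*(i) For every productivity profile and every stable network,*
$$V\le\frac{T}{\bar\theta}F(\bar\theta)+O(n^{-1/2})\le F(\bar\theta)+O(n^{-1/2}).$$

*(ii) Fix $m\in(0,1)$. For all large $n$ there is a profile with $\bar\theta=m+O(n^{-1/2})$ that has exactly one stable network, and in it $V=F(m)+O(1/n)$. Here the constants depend on $m$. For $m\ge\frac12$, the profile has two types and the network is PA.*

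*(iii) $F(0)=F(1)=0$. The function $F$ is strictly increasing on $[0,\rho^*]$ and strictly decreasing on $[\rho^*,1]$, where $\rho^*\in[\frac58,\frac23)$ is the unique root in $[0,1]$ of*
$$\rho+\lambda\rho^2(1-\rho)^2=\tfrac23 .$$

*(iv) If $n\to\infty$ along stable networks with $V\ge F(\rho^*)-o(1)$, then $\bar\theta-\rho^*\to0$ and $\langle\theta(1-\theta)\rangle\to0$.*

Take $\rho^*<m<m'\le 1$ and $n$ large. Some economy with average productivity near $m$ has a unique stable network that yields more welfare than *every* stable network of *every* economy with average productivity $m'$. Part (iv) shows that two types, which HKM adopt for convenience, are asymptotically optimal among all distributions.

### 3.2 Crowding-out Effect

Proposition 5 compares different distributions. The next result starts from a given economy and only lowers productivities. Its *weakened economy* leaves the $\lceil2n/3\rceil$ most productive firms unchanged and gives every other firm productivity $\min\{n^{-2},\theta_{\min}\}$, where $\theta_{\min}=\min_i\theta_i$.

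**Proposition 6 (Lower productivity, higher welfare).** *Let $\sigma$ be the share of firms with $\theta_i\ge n^{-1/4}$. Suppose $\sigma\ge2/3$ and $n\ge n_0$. The weakened economy has exactly one stable network, and its welfare gain satisfies $V'\ge\frac4{27}T-O(1/n)$. Every stable network of the original economy satisfies*
$$V\le\tfrac{27}4\sigma^2(1-\sigma)\,V'+O(n^{-1/2})\qquad\text{and}\qquad V\le\frac{C}{n\,\theta_{\min}^2}.$$

The factor $\frac{27}4\sigma^2(1-\sigma)$ falls from $1$ to $0$ on $[\frac23,1]$. Fix $\delta>0$. For large $n$, weakening therefore strictly raises welfare whenever $\sigma\ge\frac23+\delta$ and $T\ge\delta$.

If $\theta_{\min}\ge\delta$, the gain from R&D rises by a factor at least of order $n$. This comparison is not vacuous, since the complete network is then stable in the original economy by Proposition 1(i).

### 3.3 Side Payments

These welfare gains arise because weak firms cannot pay for access. Following Bloch and Jackson (2006), call a network *stable with transfers* if no link lowers the joint profit of its two firms and no missing link would raise it.

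**Corollary 3.** *For every productivity profile, the complete network is the only network that is stable with transfers, and in it $V=O(1/n)$.*

In the economies of Proposition 5(ii), allowing licence fees between partners thus removes all but an $O(1/n)$ fraction of the gain from R&D.

## 4 Conclusion

With many firms and costly R&D, stable alliances can be described explicitly for any productivity profile, up to near-ties. The description shows that the productivity puzzle depends neither on two types nor on equilibrium selection. Capable firms invest substantially only when many rivals are excluded, and they exclude many rivals only when those rivals are very weak.

The results have two limits. We have not optimized $n_0$, so the asymptotic statements should not be applied to markets with a handful of firms. Also, when $\phi$ is at least of order $n$, as here and in HKM, R&D accounts for an $O(1/n)$ share of total surplus, and the large ratios above concern that share. Much cheaper R&D can drive firms out of the market and requires a separate analysis.

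## Appendix A: Proofs

The lemmas are stated and proved after the main results. The logical order is Lemmas 1–2, Proposition 1, Lemmas 3–6, and then the remaining results.

Call a network *separated* if every missing link has an endpoint $j$ with $\theta_j^2u_j\le51$.

**Proof of Proposition 1.** Integrating (7) from Lemma 2 gives
$$\frac{N}{2t}\log\frac{\pi_i(\mathbf G_{+ij})}{\pi_i(\mathbf G_{-ij})}=\int_0^1\Big(A_{ij}\,\theta_j^2u_j\frac{q_j}{q_i}-\kappa_i\frac{\theta_i^2u_i}{N}\Big)d\tau. \tag{5}$$
By Lemmas 1 and 2, $A_{ij}\in[\frac12,2]$, $\kappa_i\in[\frac14,4]$ and $q_j/q_i\in[\frac9{20},\frac{20}9]$. For $k=i,j$ we have $\int u_k\,d\tau=\bar u_k-\frac12\in[\frac34\bar u_k,\bar u_k]$. Hence (5) lies between
$$\tfrac{27}{160}\theta_j^2\bar u_j-4\theta_i^2\bar u_i/N\qquad\text{and}\qquad\tfrac{40}9\theta_j^2\bar u_j-\tfrac3{16}\theta_i^2\bar u_i/N .$$
Parts (i) and (ii) follow from $640/27<24$.

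For (iii), (7) gives $\dot\pi_i=2(\pi_i/q_i)(A_{ij}x_j-\kappa_ix_i/N)$, and (2) gives $\pi_k/q_k\in[0.72,\frac53]$. The coefficient of $x_i$ in $\frac12(\dot\pi_i+\dot\pi_j)$ is at least $0.72\cdot\frac{10}{17}-\frac53\cdot\frac4{17}>0$. The same holds for $x_j$. ∎

In a stable network, the two endpoints of a missing link do not both gain. By (i), they can be labelled so that
$$\theta_j^2u_j<24\,\theta_i^2u_i/N<24\,\theta_i^2. \tag{6}$$
In particular, every stable network is separated.

**Proof of Corollary 1.** For (i), charge each such missing link to the endpoint $j$ in (6). That firm has $u_j<24r^2$, so it is charged fewer than $24r^2$ times. For (ii), firm $i$ does not lose from its link, so $\bar u_i<24N\bar u_j\theta_j^2/\theta_i^2\le24nN/r^2$. ∎

**Proof of Proposition 2.** Stable networks are separated, so (i) and (iii) follow from Lemma 3.

For (ii), the numerator and denominator of (3) lie in $[\frac13,1]$, so $\hat q_k\in[\frac13,3]$ in every network. A missing link with $R_{ij}>1$ therefore satisfies
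$$\tfrac13\theta_j^2u_j\le b_{ij}<\ell_{ij}\le3(5+\lambda)\le17 .$$
Thus $\mathbf G$ is separated. By Lemma 3(b), both endpoints gain from every link and one endpoint loses from every missing link. ∎

**Proof of Proposition 3.** Since $n_H/N=1-\eta_*$, we have $tn_H\eta_*\le\lambda/4\le\frac16$. Hence $1\le\psi_h<2$.

(i) Suppose first that $\theta^2(h+1)\ge24$. Then $h\ge1$, $\theta^2>U_h$, and a high firm gains from a missing link by Proposition 1(i). If $\mathbf G^h$ were stable, the low firm would also gain, by Proposition 2(iii). So $\mathbf G^h$ is unstable, in agreement with the claim.

Otherwise $\mathbf G^h$ is separated. The $h$ high firms without low partners have $s_k=t\eta_*$, and all other firms have $s_k=O(t/N)$. Up to $O(1/n)$, high firms therefore have $\hat q=1/(1-th\eta_*^2)$, and low firms have $\hat q=(1-th\eta_*)/(1-th\eta_*^2)$.

Let $i$ be high and $j$ low. The sum in (4) is $O(t\theta^2(h+1))=O(b_{ij}/n)$. For a missing link, $(\bar u_i,\bar u_j)=(n_L+1,h+1)$, so
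$$R_{ij}=(1+O(1/n))\,U_h/\theta^2+O(1/n).$$
For an existing link, $(\bar u_i,\bar u_j)=(2,h+2)$, and the same formula holds with $L_h$. In every other ordered pair the partner is at least as productive. Lemma 3(b) and (c) now give (i).

(ii) Take the least $h$ with $\theta^2\ge(1+C/n)L_h$. If $h=0$, part (i) applies. If $h\ge1$, then $U_h\ge\frac53L_{h-1}$, because $n_L\ge2$ and $\psi_h$ is increasing. For large $n$ this gives $\theta^2<(1+C/n)L_{h-1}\le(1-C/n)U_h$, and (i) applies again.

(iii) Let $\mathbf G$ be stable and take $c_0\le1$. Each type forms a clique by Proposition 2(iii). Suppose a high firm $i$ is linked to a low firm $j$ but not to a low firm $k$. Firm $k$ gains from $ik$, so $i$ does not. By Lemma 3(b), $R_{ij}\le1+O(1/n)$ and $R_{ik}\ge1-O(1/n)$.

All non-partners of $i$ are low, so the sum in (4) is $O(u_i/n^2)$. Also $2\hat q_i-1\ge\frac12-O(1/n)$. Hence $\ell_{ij}/\ell_{ik}=(1+O(1/n))(u_i+\frac12)/(u_i-\frac12)$. For an absolute constant $C'$ it follows that
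$$(u_j+1)\hat q_j\ge(1+1/u_i)(1-C'/n)\,u_k\hat q_k .$$
Proposition 1(ii) gives $u_i<24N\theta^2(u_j+1)\le51c_0u_j$. Choose $c_0$ with $1/(51c_0)>1+2C'$. Since $u_j\le n$, we get $(1+1/u_i)(1-C'/n)>1+1/u_j$, and so
$$u_j\hat q_j>u_k\hat q_k .$$

A high firm linked to $k$ but not to $j$ would give the opposite inequality. Hence $\mathcal N_{-j}\subsetneq\mathcal N_{-k}$. Let $\hat z$ denote the numerator in (3). High firms have $s\le t\eta_*$, so $\hat z_j-\hat z_k\le(u_k-u_j)t\eta_*$. Using $u_j\le n_H$,
$$u_k\hat z_k-u_j\hat z_j\ge(u_k-u_j)(\hat z_k-u_jt\eta_*)\ge(u_k-u_j)(1-2tn_H\eta_*)>0 .$$
This is a contradiction. Every high firm is therefore linked to all low firms or to none. ∎

**Proof of Corollary 2.** The first two thresholds are $L_0$ and $U_{n_H}$. For the third, treat $h\le n_H$ as real. Then
$$(h+2)\frac{d\log\psi_h}{dh}\le\Big(\frac16+2t\Big)\Big(\frac{72}{35}+\frac65\Big)<1,$$
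since $t\le 2/51$. So $L_h$ is decreasing in $h$.

If $\theta^2<(1-C/n)L_{n_H-1}$, Proposition 3 leaves PA as the only stable network. If $\theta^2\ge(1+C/n)L_{n_H-1}$, the proof of Proposition 3(ii) gives a stable $\mathbf G^h$ with $h<n_H$. Finally, $L_{n_H-1}\sim3\psi/(2\rho n^2)$. ∎

**Proof of Proposition 4.** Suppose $\mathbf G$ is stable. Firms $3,\dots,n$ form a clique by Proposition 2(iii), and none is linked to firm 2 by Proposition 1(ii). Thus every $s_k$ is $O(t/N)$, and (4) gives
$$R_{ij}=(1+O(1/n))\,\frac{\theta_i^2(\bar u_i-\frac12)}{N\theta_j^2\bar u_j}.$$
By Lemma 3, the more productive firm decides each remaining link, as follows.

- For a pair $i1$ with $i\ge3$, we have $\bar u_i=3$ and $R_{i1}\sim5/(2\bar u_1)$. The link is present if and only if $\bar u_1\ge3$.
- For the pair $12$, we have $\bar u_2=n$ and $R_{12}\sim(\bar u_1-\frac12)/2$. The link is present if and only if $\bar u_1=2$.

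Let $a$ be the number of firms $i\ge3$ not linked to firm 1. For the pair $12$ we have $\bar u_1=a+2$, so that link is present exactly when $a=0$.

If $a=0$, firm 1 is linked to everyone. Each link $i1$ then has $\bar u_1=2$, a contradiction. If $a\ge1$, a missing link $i1$ has $\bar u_1=a+2\ge3$, again a contradiction. ∎

**Proof of Proposition 5.** (i) Apply Lemma 5 with $\nu_j=\theta_j$. Since $\theta\min\{n,24/\theta^2\}\le\sqrt{24n}$, we have $\varepsilon=O(n^{-1/2})$. The ratio $f(m,\eta)/m$ is nondecreasing in $m$, so $f(T,\eta)\le(T/\bar\theta)f(\bar\theta,\eta)$.

(ii) Let $\eta$ attain $F(m)$, so that $\eta\ge\min\{\frac12,1-m\}$. Give productivity $n^{-2}$ to a set $\mathcal B$ of $\lfloor\eta n\rfloor$ firms. Give productivity $1$ to $\lceil mn\rceil$ other firms, and $\sqrt{24/|\mathcal B|}$ to the rest. Then $T=m+O(1/n)$ and $\bar\theta=m+O(n^{-1/2})$, and Lemma 6 applies. For $m\ge\frac12$ we have $\eta=1-m$, and the third group is empty.

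(iii) Let $g(m)=f(m,1-m)$. On $(0,1)$, the derivative $g'$ has the sign of
$$(2-3m)[1-\lambda m(1-m)^2]+2\lambda m(1-m)^2(1-3m)=2-3m-3\lambda m^2(1-m)^2 .$$
This is strictly decreasing and vanishes at $\rho^*\ge\frac23-\frac\lambda{16}\ge\frac58$. Since $F=g$ on $[\frac12,1]$, it remains to show that $F$ increases up to $\rho^*$.

Take $0<m<m'\le\rho^*$, and let $\eta$ attain $F(m)$. If $\eta\le1-m'$, then $F(m)<f(m',\eta)\le F(m')$. Otherwise $m\le1-\eta<m'$, and $F(m)\le g(1-\eta)<g(m')\le F(m')$.

(iv) The function $F$ is jointly continuous in $(m,\lambda)\in[0,1]\times[0,\frac23]$. For each $\lambda$ it has a unique maximizer, with value at least $4/27$. By compactness, (i) forces $\bar\theta-\rho^*\to0$ and $T/\bar\theta\to1$. ∎

**Proof of Proposition 6.** The unchanged firms have $\theta_i^2\ge n^{-1/2}$, so Lemma 6 applies for large $n$. It gives uniqueness and $V'=f(T',\frac13)+O(1/n)$, where $T'$ is the mean squared productivity after weakening.

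The best firms are kept, so $T'\ge\frac23T$. This gives the lower bound on $V'$. For the same reason $T'\ge T_1-n^{-1/2}$, where $T_1=2T/(3\sigma)$.

Apply Lemma 5 with $\nu_j$ the indicator of $\theta_j\ge n^{-1/4}$. Since $1-\sigma\le\frac12$, it gives $V\le f(T,1-\sigma)+O(n^{-1/2})$. For $\sigma\ge\frac23$ we have $\sigma(1-\sigma)^2\le\frac2{27}$, that is, $T(1-\sigma)^2\le T_1/9$. Hence
$$f(T,1-\sigma)\le\tfrac{27}4\sigma^2(1-\sigma)f(T_1,\tfrac13)\le\tfrac{27}4\sigma^2(1-\sigma)V'+O(n^{-1/2}).$$
The last bound in the proposition is Lemma 5 with all $\nu_j=1$. ∎

**Proof of Corollary 3.** The first claim is Proposition 1(iii). The second is Lemma 4 with all $\eta_k=1/N$ and $\xi=0$. ∎

### Lemmas

In Lemmas 1 and 2, $\mathbf H$ may be any symmetric matrix with zero diagonal and entries in $[0,1]$. We set $u=\mathbf 1+\mathbf H\mathbf 1$ and define $\eta$, $s$ and the system (1)–(2) as before. Note that $s_k\le t\le2/51$. Let
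$$\mathbf S=\operatorname{diag}(s),\qquad\mathbf K=(\mathbf S^{-1}+\mathbf H)^{-1},\qquad\boldsymbol\Gamma=\mathbf{HKH},\qquad\mathbf B=\mathbf H-\boldsymbol\Gamma .$$
The matrix $\mathbf S^{-1}+\mathbf H$ is symmetric and strictly diagonally dominant with positive diagonal. So $\mathbf K$ is positive definite and $\Gamma_{kk}\ge0$. Put
$$y=\mathbf K\mathbf 1,\qquad z=\mathbf S^{-1}y=\mathbf 1-\mathbf Hy,\qquad w=\mathbf Ku,\qquad\omega_k=\frac{(\mathbf Hw)_k}{u_k},\qquad\mu=\frac1{1-\eta\cdot y}.$$
Then $w_k=s_ku_k(1-\omega_k)$.

**Lemma 1 (Uniform bounds).**

*(a) $0\le y_k\le s_k$ and $0\le w_k\le s_ku_k\le\lambda\eta_k^2$. Hence $0\le\omega_k\le\lambda$.*

*(b) The unique solution of (1)–(2) is $x=\mu y$, $q=\mu z$. It satisfies $\frac34\le q_k\le1+\lambda(1-\eta_k)\le\frac53$ and $x_k\le t$.*

*(c) $\mathbf{HK}=\mathbf{BS}$ and $\boldsymbol\Gamma=\mathbf{HSB}$. Moreover, $|B_{kl}|\le\frac95$ and $|\Gamma_{kl}|\le\frac95tu_k$.*

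*Proof.* (a) The vectors $y$ and $w$ are the fixed points of $v\mapsto\mathbf S(\mathbf 1-\mathbf Hv)$ and $v\mapsto\mathbf S(u-\mathbf Hv)$. Both maps contract the sup norm by a factor at most $\lambda$. They preserve the boxes $\prod_k[0,s_k]$ and $\prod_k[0,s_ku_k]$, respectively.

(b) The system reads $(\mathbf S^{-1}+\mathbf H)x=(1+\eta\cdot x)\mathbf 1$. Its only solution is $x=\mu y$, and then $1+\eta\cdot x=\mu$ and $q=\mu z>0$.

Let $P=\max_k\eta_kq_k$, so that $x_k\le tP$. Since $\sum_k(1-H_{ik})=N(1-\eta_i)$,
$$q_i\le1+\sum_k(1-H_{ik})\eta_kx_k\le1+\lambda(1-\eta_i)P .$$
At an index $i$ attaining $P$, this gives $P\le\eta_i+(1-\eta_i)P$. So $P\le1$, which proves the upper bounds.

For the lower bound, $q_i\ge1-D_i$, where
$$D_i=\sum_kH_{ik}(1-\eta_k)x_k\le\lambda\max_k\eta_k(1-\eta_k)q_k\le\lambda\Big(\frac14+\frac{4\lambda}{27}\Big)<\frac14 .$$

(c) From $\mathbf K=\mathbf S-\mathbf{KHS}$ we get $\mathbf{HK}=\mathbf{BS}$. Transposing gives $\mathbf{KH}=\mathbf{SB}$, so $\boldsymbol\Gamma=\mathbf{HSB}$ and $\mathbf B=\mathbf H-\mathbf{HSB}$.

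Let $\beta_+$ and $\beta_-$ be the largest positive and negative parts of entries of $\mathbf B$. Then $\beta_+\le1+\lambda\beta_-$ and $\beta_-\le\lambda\beta_+$. Both are therefore at most $1/(1-\lambda^2)\le\frac95$. The bound on $\boldsymbol\Gamma$ follows. ∎

**Lemma 2 (Exact effect of a link).** *Move from $\mathbf G_{-ij}$ to $\mathbf G_{+ij}$ along $H_{ij}=H_{ji}=1-\tau$, $0\le\tau\le1$. Then*
$$\frac{q_i}2\,\frac{d\log\pi_i}{d\tau}=A_{ij}\,x_j-\kappa_i\,\frac{x_i}N, \tag{7}$$
*where*
$$\kappa_i=q_i(2-\omega_i)+\frac{N\Gamma_{ii}}{u_i}-\frac1{1-s_i\eta_i},$$
$$A_{ij}=1+\Gamma_{ii}s_i+B_{ij}\Big(\frac1{u_j}-\frac{x_i}{q_j}\Big)+\frac{q_i}N\Big[\omega_j-2+w_i+(1-\omega_j)\frac{u_jx_i}{q_j}\Big].$$
*Moreover, $\frac14\le\kappa_i\le4$ and $|A_{ij}-1-H_{ij}/u_j|\le7/N$. In particular, $\frac{10}{17}\le A_{ij}\le2$.*

*Proof.* Dots denote derivatives in $\tau$, so $\dot u_i=\dot u_j=-1$. Differentiating $(\mathbf S^{-1}+\mathbf H)y=\mathbf 1$ gives $\dot y=\mathbf Ka$. Here $a_i=y_j-z_i/u_i$, $a_j=y_i-z_j/u_j$, and the other entries of $a$ vanish. Using $\mathbf{HK}=\mathbf{BS}$ and $B_{ii}=-\Gamma_{ii}$,
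$$\dot z_i=y_j+\Gamma_{ii}(s_iy_j-y_i/u_i)+B_{ij}(y_j/u_j-s_jy_i).$$
Similarly,
$$\frac{d(u\cdot y)}{d\tau}=-y_i-y_j+w\cdot a=-(2-\omega_i)y_i-(2-\omega_j)y_j+w_iy_j+w_jy_i .$$
Since $\pi_i=\mu^2z_i^2(1-s_i\eta_i)$ and $d(s_i\eta_i)/d\tau=-2s_i/N$,
$$\frac{q_i}2\frac{d\log\pi_i}{d\tau}=\mu\dot z_i+\frac{\mu q_i}N\frac{d(u\cdot y)}{d\tau}+\frac{x_i}{N(1-s_i\eta_i)} .$$
Substituting $x=\mu y$, $s_j=x_j/q_j$ and $w_j=s_ju_j(1-\omega_j)$ yields (7).

By Lemma 1,
$$\Gamma_{ii}s_i\le\frac{0.8}N,\qquad\frac{|\Gamma_{ij}|}{u_j}\le\frac{1.2}N,\qquad\frac{|B_{ij}|x_i}{q_j}\le\frac{1.6}N .$$
The square bracket in $A_{ij}$ lies in $[-2,2]$, so its term contributes at most $10/(3N)$. These four bounds sum to less than $7/N$. Since $H_{ij}/u_j\le\frac12$ and $N\ge17$, the claims on $A_{ij}$ follow.

Next, $\kappa_i\le\frac{10}3+\frac65-1<4$. For the lower bound, $q_i(2-\omega_i)\ge2-2D_i-\omega_i$. Use $t\le\lambda/u_i$ and Lemma 1, with $\gamma$ standing for $1-\eta_k$:
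$$2D_i+\omega_i\le\frac\lambda{u_i}\sum_kH_{ik}\big[2\eta_k(1-\eta_k)q_k+\eta_k^2\big]\le\lambda\max_{0\le\gamma\le1}\Big[1+\frac{\gamma^2(1-4\gamma)}3\Big]\le\frac23\cdot\frac{325}{324}<0.67 .$$
Thus $\kappa_i\ge2-0.67-\frac{51}{49}>\frac14$. ∎

**Lemma 3 (Separated networks).** *Let $\mathbf G$ be separated and fix a pair $ij$.*

*(a) Along the path of Lemma 2, $y_k=s_k+O(t^2)$ and $q_k=\hat q_k+O(1/n)$, where $\hat q$ is computed at $\mathbf G$.*

*(b) For $n\ge n_0$, firm $i$ gains if $R_{ij}<1-C/n$ and loses if $R_{ij}>1+C/n$.*

*(c) For $n\ge n_0$, firm $i$ gains if $\theta_j\ge\theta_i$.*

*Proof.* (a) We first show that along the path
$$s_k(\mathbf Hs)_k=O(t^2)\quad\text{for all }k. \tag{8}$$
Call $k$ small if $\theta_k^2u_k\le51$ in $\mathbf G$. A small $k$ has $s_k\le52t/N$ and $(\mathbf Hs)_k\le nt$. If $k$ is not small, all its non-partners in $\mathbf G$ are small, and the path adds at most one nonzero entry to row $k$ of $\mathbf H$. So $(\mathbf Hs)_k\le53t$, and (8) holds in both cases.

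Insert (8) into the fixed-point equations for $y$, $w$ and $\mathbf B$ in Lemma 1. This gives
$$y_k=s_k+O(t^2),\qquad w_k=s_ku_k+O(Nt^2),\qquad s_kB_{ki}=s_kH_{ki}+O(t^2). \tag{9}$$
Since $Nt^2=O(1/n)$, we get $z_k=1-(\mathbf Hs)_k+O(1/n)$ and $1/\mu=1-\eta\cdot s+O(1/n)$. Both $(\mathbf Hs)_k$ and $\eta\cdot s$ vary by $O(t)$ along the path, which proves (a).

(b) By (9) and $\boldsymbol\Gamma=\mathbf{HSB}$,
$$u_i\kappa_i=(2\hat q_i-1)u_i+N\sum_kH_{ik}s_k(H_{ik}-\hat q_i\eta_k)+O(u_i/n). \tag{10}$$
The summands with $k\ne j$ are constant along the path and agree with those in (4). The summand with $k=j$, including the factor $N$, is $O(t\theta_j^2\bar u_j)=O(b_{ij}/n)$ everywhere on the path.

Multiply the right side of (5) by $\hat q_i$ and write it as $b^\circ-\ell^\circ$, where
$$b^\circ=\int_0^1A_{ij}\theta_j^2u_jq_j\frac{\hat q_i}{q_i}\,d\tau,\qquad\ell^\circ=\frac{\theta_i^2\hat q_i}N\int_0^1u_i\kappa_i\,d\tau .$$
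Since $\int_0^1(u_j+H_{ij})\,d\tau=\bar u_j$, Lemma 2 and (a) give $b^\circ=(1+O(1/n))\,b_{ij}$. Since $\kappa_i\ge\frac14$, the error in (10) is a relative error of $O(1/n)$. Hence $\ell_{ij}=(1+O(1/n))\,\ell^\circ+O(b_{ij}/n^2)$, and
$$R_{ij}=(1+O(1/n))\,\ell^\circ/b^\circ+O(n^{-2}).$$
Firm $i$ gains when $\ell^\circ/b^\circ<1$ and loses when $\ell^\circ/b^\circ>1$, which proves (b).

(c) By (a), the bounds of Lemma 1(b) hold for $\hat q$ up to $O(1/n)$. Also $s_k(1-\hat q_i\eta_k)\le t/(4\hat q_i)$. The square bracket in (4) is therefore at most
$$\eta_i[1+2\lambda(1-\eta_i)]+\frac\lambda3+O(1/n)\le\frac{49}{48}+\frac29+O(1/n).$$
This is below $\frac54$ for large $n$, so $R_{ij}\le\frac54\,\hat q_i/(\hat q_j\bar u_j)$.

If $\bar u_j\ge3$, then $R_{ij}\le\frac{25}{27}+O(1/n)$. If $\bar u_j=2$, firm $j$ has at most one non-partner, so $\hat q_j\ge(1-t)\hat q_i$ and $R_{ij}\le\frac58+O(1/n)$. In both cases (b) applies. ∎

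**Lemma 4 (Welfare formula).** *Let $\mathbf G$ be separated, $X=\sum_kx_k$ and $\xi=\mathbf Hx$. Then $0\le\xi_i\le X$ and*
$$V=\frac{\langle\theta^2\eta(1-\eta)\rangle}{(1-\lambda\langle\theta^2\eta^2\rangle)^2}-\frac1{N\lambda}\sum_i\xi_i(X-\xi_i)+O(1/n). \tag{11}$$

*Proof.* Let $Y=\eta\cdot x=\mu-1$, so $0\le Y\le X\le\lambda$. We have $q_i=1+Y-\xi_i$ and $\sum_i\xi_i=NY-X$. Therefore $\sum_iq_i=n+X-Y$, and
$$\sum_iq_i^2=n+2(X-Y)+\sum_i(\xi_i-Y)^2=n+NY(X-Y)-\sum_i\xi_i(X-\xi_i)+O(\lambda).$$
Total R&D cost is $\sum_is_i\eta_iq_i^2=O(\lambda)$, and $W_0=n^2/2+n$. Thus
$$W-W_0=N\mu(X-Y)-\sum_i\xi_i(X-\xi_i)+O(\lambda).$$
By Lemma 3(a),
$$X-Y=\mu\lambda\big[\langle\theta^2\eta(1-\eta)\rangle+O(1/n)\big],\qquad1/\mu=1-\lambda\langle\theta^2\eta^2\rangle+O(1/n).$$
Since $V=(W-W_0)/(N\lambda)$, (11) follows. ∎

**Lemma 5 (Welfare bound).** *Let $\mathbf G$ be stable and $\nu\in[0,1]^n$. Put $\varepsilon=n^{-2}\sum_j\nu_j\min\{n,24/\theta_j^2\}$. Then*
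$$V\le\max_{0\le\eta\le1-\langle\nu\rangle}f(T,\eta)+O(1/n+\varepsilon).$$

*Proof.* By (6), the set $\mathcal C=\{k:\theta_k^2u_k\ge24\}$ is a clique. We have
$$u_k\le1+n(1-\langle\nu\rangle)+\sum_jH_{kj}\nu_j,\qquad\sum_{k\in\mathcal C}\sum_jH_{kj}\nu_j\le\sum_{j\notin\mathcal C}\nu_ju_j\le n^2\varepsilon .$$
Firms outside $\mathcal C$ have $\theta_k^2\eta_k<24/N$. Setting $\tilde\eta_k=\min\{\eta_k,1-\langle\nu\rangle\}$, we obtain $\langle\theta^2(\eta-\tilde\eta)\rangle=O(1/n+\varepsilon)$.

Replacing $\eta$ by $\tilde\eta$ therefore changes the first term of (11) by $O(1/n+\varepsilon)$. Let $\bar\eta=(\langle\theta^2\tilde\eta^2\rangle/T)^{1/2}\le1-\langle\nu\rangle$. The Cauchy–Schwarz inequality gives $\langle\theta^2\tilde\eta\rangle\le T\bar\eta$, so the modified term is at most $f(T,\bar\eta)$. The sum subtracted in (11) is nonnegative. ∎

**Lemma 6 (Two blocs).** *Partition the firms into $\mathcal A$ and $\mathcal B$. Suppose $|\mathcal A|\ge24$, that $\theta_i^2|\mathcal B|\ge24$ for all $i\in\mathcal A$, and that the firms in $\mathcal B$ have a common productivity at most $n^{-2}$. Then the only stable network consists of the disjoint cliques $\mathcal A$ and $\mathcal B$, and in it $V=f(T,|\mathcal B|/n)+O(1/n)$.*

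*Proof.* For $i\in\mathcal A$ and $j\in\mathcal B$, in any network,
$$\theta_j^2\bar u_j\le n^{-3}\le\frac2{nN}\le\frac{\theta_i^2\bar u_i}{24N}.$$
By Proposition 1(ii), firm $i$ loses from the link. So no stable network has a link between the blocs.

In a network without such links, $\theta_j^2\bar u_j\ge24$ for $j\in\mathcal A$, and $\bar u_j\ge24$ for $j\in\mathcal B$. By Proposition 1(i), both firms gain from every link within a bloc. The two-clique network is therefore stable, and no other network is.

In this network $\eta_k=(|\mathcal B|+1)/N$ on $\mathcal A$, and $\mathcal B$ contributes $O(n^{-4})$ to the averages in (11). For every $i$,
$$\xi_i(X-\xi_i)=\Big(\sum_{k\in\mathcal A}x_k\Big)\Big(\sum_{k\in\mathcal B}x_k\Big)=O(\lambda t).$$
Lemma 4 gives the stated value of $V$. ∎
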